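# The computational threshold of the Contextual Stochastic Block Model with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Contextual Stochastic Block Model, the optimal error exponent is the sum of a graph term and a covariate term. Covariates that add little to this sum therefore look useless. We show that when the number $K$ of communities grows, such covariates decide whether the optimal rate can be reached efficiently. For equidistant centers we find the threshold, including its constant. Above it, a soft refinement algorithm attains the optimal rate in almost linear time. Below it, polynomials of nearly linear degree in the graph, with arbitrary dependence on the covariates, have vanishing accuracy. A squared separation $2\gamma\log K$ divides the Kesten–Stigum bound by $K^{\gamma+o(1)}$ if $\gamma\le 2/3$, and by $K^{1-(2-\gamma)^2/(8\gamma)+o(1)}$ if $2/3\le\gamma<2$. For arbitrary separated centers, we locate the point at which the first community becomes recoverable up to a factor $\log^2K$.

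## 1 Introduction

In the Stochastic Block Model (SBM), $n$ nodes fall into $K$ hidden communities. Two nodes are linked with probability $p$ inside a community and $q$ across communities. The Contextual SBM (CSBM) also gives each node a Gaussian covariate whose center depends on its community. It is the standard model in which to ask what side information is worth.

Braun, Tyagi and Biernacki (2022) gave a statistical answer. When the centers are $\Delta$ apart, the optimal misclustering rate is
$$\exp\big(-(1+o(1))(I+\Delta^2/8)\big),\qquad I=\frac nK(\sqrt p-\sqrt q)^2. \tag{1}$$
Their algorithm attains (1) from a good initial partition when $K$ grows slowly. As they remark, the formula suggests that covariates with $\Delta^2\ll I$ are not worth using. They leave open how to find the initial partition with guarantees.

With many communities, this is the main difficulty. The graph determines almost all of the partition once $I\gg\log K$ (Zhang & Zhou, 2016). Known efficient methods need the Kesten–Stigum (KS) condition, which means $I\gtrsim K$ in the regime studied here. We determine how far covariates move this barrier.

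**Our contributions.**

- For equidistant centers, we give an explicit sharp threshold $\lambda_*$ for the KS ratio $\lambda$. Above it, an almost linear time algorithm attains (1) with no initial partition (Theorem 1).
- Below $\lambda_*$, polynomials of degree up to $n/K^{17}$ improve on the covariates alone by at most a constant factor (Theorem 2). Their accuracy jumps from $o(1)$ to $1-o(1)$ at $\lambda_*$.
- Covariates that are negligible in (1) lower the threshold by a power of $K$. The exponent changes form at $\Delta^2=\frac43\log K$ (Corollary 1).
- For arbitrary separated centers in any dimension, the second moment of the covariate posterior determines the threshold up to logarithmic factors (Theorem 3).

Hardness here always means an unconditional lower bound for low-degree polynomials. This is the usual evidence against efficient algorithms, but it is not a statement about all of them.

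**Related work.** Statistical thresholds for exact recovery with covariates were studied by Abbe et al. (2022), Dreveton et al. (2023) and Asadi et al. (2026). Weak recovery of two communities was treated by Deshpande et al. (2018) and Lu & Sen (2023); there is no computational gap in that case.

Without covariates, Decelle et al. (2011) predicted the barrier $\lambda=1$. Sohn & Wein (2025) proved it for low-degree estimation, and Chin et al. (2025) extended this to $K\ll\sqrt n$. Zhang et al. (2014) and Kanade et al. (2016) showed that revealed labels can help below KS. For a single hidden community, thresholds involving $1/e$ appear in Deshpande & Montanari (2015) and Hajek et al. (2018), and with side information in Saad & Nosratinia (2020). Our recursion builds on theirs.

Our lower bound passes through a tree. The reduction of polynomials to trees goes back to Montanari & Wein (2025). For spiked Gaussian matrices, their equivalence with message passing was extended to growing degree by Li (2026) and Fu et al. (2026). We prove the comparison we need, for graphs with growing $K$ and average degree. Like Sohn & Wein (2025), we expand in the independent noise of the planted model.

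**Notation.** Limits are taken as $n,K\to\infty$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed numbers $\rho$ and $\varepsilon$ below. The vectors $\mathbf e_k$ form the standard basis of $\mathbb R^K$, and $\mathbf u=(1/K,\dots,1/K)$. The set of neighbors of $i$ is $\mathcal N(i)$, and $\log^*$ is the iterated logarithm.

## 2 The statistical framework

The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$, and $\mathcal C_k=\{i:z_i=k\}$.

**The graph** has entries $A_{ij}$, $i<j$, which given the labels are independent Bernoulli variables with parameter $\Pi_{z_iz_j}$. Here $\Pi_{ab}=p$ if $a=b$ and $\Pi_{ab}=q$ otherwise. The contrast $\rho=p/q-1>0$ is fixed. We set
$$\nu=nq\Big(1+\frac\rho K\Big),\qquad \theta=\frac{\rho}{1+\rho/K},\qquad \lambda=\frac{\nu\theta^2}{K^2}.$$
Thus $\nu$ is the average degree, $\lambda$ is the KS ratio, and $I\asymp\lambda K$.

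**The covariates** are $X_i=\mu_{z_i}+\epsilon_i\in\mathbb R^d$, with independent standard Gaussian noise. Let $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$ and
$$\pi_i^X(k)=\mathbb P(z_i=k\mid X_i),\qquad \Gamma_k=K^2\,\mathbb E\,\pi_1^X(k)^2\in[1,K].$$

**Remark 1.** We take the parameters to be known, which makes the lower bounds stronger. Remark 3 discusses estimated centers.

The **misclustering rate** $r(\hat z,z)$ is the fraction of wrong labels, minimized over permutations of $[K]$.

An estimator $f(A,X)$ has **degree $D$** if it is a polynomial of degree at most $D$ in $A$ whose coefficients are arbitrary measurable functions of $X$. In the spirit of Schramm & Wein (2022), the best **overlap** with community $k$ at this degree is
$$\mathrm{Ov}_D(k)=1-K\inf_{\deg f\le D}\mathbb E\big(f-\mathbf 1_{\{z_1=k\}}\big)^2 .$$
Perfect estimation gives $1$ and guessing gives $1/K$. The covariates alone give $\mathrm{Ov}_0(k)=\Gamma_k/K$.

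## 3 How to use covariates that are too weak to cluster?

In our regime the most likely label under $\pi_i^X$ is wrong for almost every node, so the covariates give no usable partition. However, some nodes have $\pi_j^X(k)$ well above $1/K$, and an edge to such a node is evidence for label $k$. We keep this evidence by refining whole posterior vectors and rounding only at the end.

> **Algorithm 1: Soft refinement and vote**
>
> **Input:** $A$, $(\pi_i^X)_{i\le n}$, $\rho$, and $T=\lceil\log\log\log n\rceil$.
>
> 1. For each directed edge, set $\pi^{(0)}_{i\to j}=\pi_i^X$.
> 2. For $1\le t<T$, compute the probability vectors
> $$\pi^{(t)}_{i\to j}(k)\propto\pi_i^X(k)\prod_{l\in\mathcal N(i)\setminus j}\big(1+\rho\,\pi^{(t-1)}_{l\to i}(k)\big).$$
> 3. Define the belief $\pi_i$ by the same formula with $t=T$, taking the product over all of $\mathcal N(i)$.
> 4. For each $i$, let $\tilde z^{(i)}_j$ maximize the belief of $j$ computed after deleting the edges of $i$. Set
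> $$\hat z_i=\arg\max_k\sum_jA_{ij}\mathbf 1\{\tilde z_j^{(i)}=k\}.$$
>
> **Output:** $\hat z$.

### 3.1 The refinement mechanism

Steps 1–3 are belief propagation (Decelle et al., 2011). Step 4 is the leave-one-out vote of Gao et al. (2017). The new part is the analysis of when they succeed.

**Computational cost.** The inputs $\pi_i^X$ cost $O(ndK)$. Under the assumptions of Theorem 1, each belief involves $n^{o(1)}$ nodes with high probability. The remaining cost is then $n^{1+o(1)}$.

### 3.2 A one-step variant

For general centers we use a single soft step. With $p_j(k)=q(1+\rho\pi_j^X(k))$, let
$$\check z_i=\arg\max_k\prod_{j\ne i}p_j(k)^{A_{ij}}(1-p_j(k))^{1-A_{ij}}. \tag{2}$$

## 4 Theoretical analysis

Section 4.1 reduces the problem to a tree. Sections 4.2 and 4.3 give the two sides of the sharp threshold, and Section 4.4 treats arbitrary centers. Full proofs are in the supplementary material.

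### 4.1 Analysis principle

Consider a random tree whose root $o$ has a uniform label. A vertex with label $a$ has, independently for each $b$, a Poisson$(n\Pi_{ab}/K)$ number of children with label $b$. Every vertex carries a covariate. We observe the tree and the covariates.

For a probability vector $\pi$, put $h_k(\pi)=\theta(\pi(k)-1/K)$. If the posterior of a uniform label has law $Q$, its law given label $b$ is $K\pi(b)Q(d\pi)$. Hence, given $z_o=k$, the posteriors $\pi_c$ computed from the subtrees of the children form a Poisson process with intensity $\nu(1+h_k)Q$.

Let $\mathbb P_0$ be a reference law under which the intensity is $\nu Q$, so that
$$\mathbb E_0\prod_c\varphi(\pi_c)=\exp\big(\nu\,\mathbb E_Q(\varphi-1)\big). \tag{3}$$
Since $\mathbb E_Qh_k=0$, the density of the process given $z_o=k$, and the posterior of the root, are
$$G_k=\prod_c(1+h_k(\pi_c)),\qquad \pi'(k)\propto\pi_o^X(k)\,G_k .$$
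This is the update of Algorithm 1. Write $\mathcal BQ$ for the law of $\pi'$. If $Q_0$ is the point mass at $\mathbf u$, then $\mathcal B^{t+1}Q_0$ is the law of the posterior given $t$ generations.

For lower bounds we use a slightly more informative **enriched tree**. With $\eta=K^{-2}$, it has $(1+\eta)\nu$ in place of $\nu$, and each label is revealed independently with probability $\eta$. Its posterior laws satisfy
$$Q_{t+1}=(1-\eta)\mathcal BQ_t+\eta\,\mathrm{Unif}\{\mathbf e_1,\dots,\mathbf e_K\}. \tag{4}$$

**Lemma 1.** *Let the centers be arbitrary, $\lambda\le1$ and $1\le D\le n/K^{17}$. For large $K$ and every $k$,*
$$\mathrm{Ov}_D(k)\le K\,\mathbb E_{Q_{D+1}}\pi(k)^2 .$$

It remains to understand the iterates of $\mathcal B$, which acts on laws on a simplex of growing dimension.

### 4.2 Recovery guarantees for equidistant centers

**Condition 1.** All centers are at mutual distance $\Delta$. For a fixed $\varepsilon\in(0,1)$, the number $s=\Delta^2/2$ satisfies $\varepsilon\le s\le(2-\varepsilon)\log K$.

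Let $L$ be a random variable with $\log L\sim N(-s/2,s)$, and define
$$\kappa=\min\Big\{2,\ \frac12+\frac{\log K}{s}\Big\},\qquad \psi(u)=(1+u)^\kappa-1-\kappa u,\qquad \Phi(w)=(1+w)\,\psi\Big(\frac{\rho w}{1+w}\Big).$$
The **gain** $\Gamma$ and the **threshold** $\lambda_*\in(0,1)$ are given by
$$\boxed{\ \Gamma=\frac{K^2}{\rho^2}\,\mathbb E\,\Phi(L/K),\qquad \lambda_*e^{1-\lambda_*}=\frac1\Gamma\ } \tag{5}$$
The next lemma evaluates $\Gamma$ and shows that $\lambda_*$ is well defined.

**Lemma 2.** *Under Condition 1, $1+c\le\Gamma\le K^{1-c}$ for large $K$. If $s/\log K\to\gamma$, then*

- *$\Gamma=(1+o(1))e^s$ for $\gamma<2/3$;*
- *$\Gamma=e^{(1+o(1))s}$ for $\gamma=2/3$;*
- *$\Gamma\asymp K^2s^{-1/2}e^{-\kappa^2s/2}$ for $\gamma>2/3$.*

*Moreover, $R(g)=\mathbb E\Phi(gL/K)/\mathbb E\Phi(L/K)$ satisfies $R(g)\lesssim g+g^2$ for all $g>0$, and $R(g)=g^\kappa+o(1)$ uniformly on compact subsets of $(0,\infty)$.*

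The last property says that the covariates respond to the graph only through the moment of order $\kappa$ of $G_k$. We therefore track
$$x(Q)=\log\mathbb E_0G_1^\kappa=\nu\,\mathbb E_Q\psi(h_1).$$

**Lemma 3.** *Assume Condition 1 and fix $B>0$. Uniformly over exchangeable laws $Q$ with $x(Q)\le B$,*
$$\mathbb E_{\mathcal BQ}\,\psi(\rho\pi(1))=\big(e^{x(Q)}+o(1)\big)\rho^2\Gamma/K^2. \tag{6}$$
*If also $\lambda\Gamma\le B$, then*
$$x(\mathcal BQ)=\lambda\big(\Gamma e^{x(Q)}-1\big)+o(1). \tag{7}$$

At $\lambda_*$ the map in (7) is tangent to the diagonal:
$$\lambda_*(\Gamma e^x-1)=e^{x+\lambda_*-1}-\lambda_*\ge x,\quad\text{with equality at }\bar x=1-\lambda_* . \tag{8}$$

**Theorem 1.** *Assume Condition 1, $\lambda\ge(1+\varepsilon)\lambda_*$ and $np\le n^{1/\log\log n}$. With probability $1-o(1)$, Algorithm 1 satisfies*
$$r(\hat z,z)\le\exp\big(-(1-o(1))(I+\Delta^2/8)\big).$$
*In particular, it recovers the partition exactly if also $I\ge(1+\varepsilon)\log n$. Furthermore, $\mathrm{Ov}_D(k)\to1$ for some $D=n^{o(1)}$.*

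*Sketch of proof.* By (7) and (8), $x$ exceeds any given constant after boundedly many rounds. From then on each round exponentiates it, so $O(\log^*K)$ rounds make the beliefs accurate. The vote then gives the rate. ∎

### 4.3 Low-degree lower bound

**Theorem 2.** *Assume Condition 1, $\lambda\le(1-\varepsilon)\lambda_*$ and $1\le D\le n/K^{17}$. Then, for every $k$,*
$$\mathrm{Ov}_D(k)\lesssim\mathrm{Ov}_0(k)\lesssim K^{-c}.$$

*Sketch of proof.* The recursion (7) cannot pass $\bar x$, even on the enriched tree. Then apply (6) and Lemma 1. ∎

Substituting Lemma 2 into (5) makes the threshold explicit.

**Corollary 1.** *The threshold of Theorems 1 and 2 has the following form.*

1. *If $\Delta$ is fixed, $\lambda_*$ converges to the solution in $(0,1)$ of $\lambda-1-\log\lambda=\Delta^2/2$.*
2. *If $1\ll\Delta^2\le(\frac43-\varepsilon)\log K$, then $\lambda_*=(1+o(1))\,e^{-1-\Delta^2/2}$.*
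3. *If $\Delta^2=2\gamma\log K$ with $\gamma\in(\frac23,2)$ fixed, then $\lambda_*$ is of order $K^{(2-\gamma)^2/(8\gamma)-1}\sqrt{\log K}$.*

**Remark 2.** Take $p\asymp\log n/n$, as in Braun et al. (2022). The KS condition allows $K\lesssim(\log n)^{1/2}$ communities. Covariates with $\Delta^2=2\log K=O(\log\log n)$ raise this to $(\log n)^{8/9+o(1)}$. Yet on their own they classify a vanishing fraction of nodes, and they do not change the exponent in (1) to first order.

### 4.4 Guarantees for arbitrary centers

**Theorem 3.** *Let the centers and the dimension be arbitrary, and fix $\varepsilon>0$.*

*(a) If $\lambda\max_k\Gamma_k\le(1-\varepsilon)/(2e)$ and $1\le D\le n/K^{17}$, then for every $k$,*
$$\mathrm{Ov}_D(k)\le(e+o(1))\,\mathrm{Ov}_0(k).$$

*(b) If $\lambda\Gamma_k\ge C\log K\cdot\max\{1,\Delta^{-2}\log K\}$, then the estimator (2) recovers community $k$:*
$$\mathbb E\,\big|\{i:\check z_i=k\}\,\triangle\,\mathcal C_k\big|\le 2n/K^3 .$$

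Suppose that $\Delta\gtrsim1$ and that the covariates identify no community, meaning $\max_k\Gamma_k=o(K)$. Then the first community becomes recoverable at $\lambda=1/\max_k\Gamma_k$, up to a factor $O(\log^2K)$.

**Existing theoretical results.** Letting $\Delta\to0$ in Corollary 1 gives the threshold $\lambda=1$ of Chin et al. (2025). Kanade et al. (2016) go below KS when $p/q\asymp K$ and a fixed fraction of the labels is revealed exactly; their algorithm labels a constant fraction of nodes. The formula $1/(e\Gamma)$ in case 2 is the analogue of the single-community belief propagation threshold of Saad & Nosratinia (2020), which is tight for that algorithm when the likelihood ratios are constant. To our knowledge, a sharp computational threshold for the CSBM with growing $K$ was not known, nor was the regime $\kappa<2$.

## 5 Future work

The sharp constant is proved only for equidistant centers, and its algorithmic side needs subpolynomial degree. Both restrictions deserve to be lifted. The case $p/q\to\infty$ should behave differently, since a single edge then carries much information. So should the case of unknown centers with $d$ comparable to $n$.

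# Supplementary Material

Sections A–C prove the lemmas of Section 4, and Sections D–F prove the theorems. Section G collects facts about local functions of the graph.

## A Proof of Lemma 1

Let $f$ have degree at most $D$ and $\mathbb Ef^2<\infty$. We construct a function $g$ of the observed first $D$ generations of the enriched tree, and of independent randomness, such that
$$\mathbb E[g\mid z_o=k]=\mathbb E[f\mid z_1=k]\ \text{ for all }k,\qquad \mathbb Eg^2\le\mathbb Ef^2. \tag{9}$$
This proves the lemma, because
$$\mathbb E(f-\mathbf 1_{\{z_1=k\}})^2\ge\mathbb E(g-\mathbf 1_{\{z_o=k\}})^2\ge\tfrac1K-\mathbb E_{Q_{D+1}}\pi(k)^2 .$$

Take $f$ multilinear in $A$. Its coefficients are square integrable, since the conditional probability of every graph is bounded below. For an edge set $H$ and an array $(a_e)$, write $a^H=\prod_{e\in H}a_e$. Write $\partial_Hf$ for the mixed derivative in the variables of $H$.

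Let $P=P(z)$ be the array of edge probabilities, and set
$$\sigma_e^2=P_e(1-P_e),\qquad b_H=\sigma^H\partial_Hf(P,X).$$
Expanding $f$ around $P$ given $(z,X)$ yields
$$\mathbb Ef^2=\sum_{|H|\le D}\mathbb Eb_H^2. \tag{10}$$

### A.1 Construction of $g$

Let $B_v$ indicate that the label of $v$ is revealed. We attach such independent indicators to the nodes of the graph as well. The *mark* of $v$ is $(z_v,X_v,B_v)$. The vector
$$\zeta_v=\mathbf u+\frac{B_v}\eta(\mathbf e_{z_v}-\mathbf u)$$
is observed. It equals $\mathbf e_{z_v}+\xi_v$, where $\xi_v=(B_v/\eta-1)(\mathbf e_{z_v}-\mathbf u)$. The coordinates of $\xi_v$ sum to zero. Given $(z,X)$, the $\xi_v$ are independent and centered, with $\mathbb E\|\xi_v\|_1^2\le4/\eta$.

Below, $\tau$ ranges over the subtrees of the complete graph on $[n]$ that contain node $1$, rooted at $1$. We identify $\tau$ with its edge set and write $V(\tau)$ for its vertex set, with $V(\emptyset)=\{1\}$. We use three pieces of notation.

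- A *fringe* of $\tau$ is a set of edges joining $V(\tau)$ to pairwise distinct outside nodes.
- For $y\in[K]^{V(\tau)}$, the labeling $z^y$ equals $y$ on $V(\tau)$ and $z$ elsewhere. Also $\zeta(y)=\prod_{v\in V(\tau)}\zeta_v(y_v)$.
- $\mathbb E_\tau$ integrates the marks outside $V(\tau)$.

Define
$$c_\tau=\sum_y\zeta(y)\sum_{S\text{ fringe of }\tau}(-1)^{|S|}\,\mathbb E_\tau\Big[P(z^y)^S\,\partial_{\tau\cup S}f\big(P(z^y),X\big)\Big].$$
This depends only on $(\zeta_v,X_v)_{v\in V(\tau)}$, and it vanishes if $|\tau|>D$.

Give each non-root vertex of the enriched tree an independent uniform *name* in $[n]$, and name the root $1$. A *copy* of a named rooted tree is an injective map into the enriched tree that preserves the root, parents and names. Put
$$g=\sum_\tau(1+\eta)^{-|\tau|}\sum_{\text{copies of }\tau}c_\tau(\text{marks of the copy}).$$

### A.2 The moments of $g$

The multivariate Mecke formula (Last & Penrose, 2017, Theorem 4.4) says that the expected sum over tuples of distinct points of a Poisson process is the integral against the product intensity. Apply it generation by generation to a finite named tree $\upsilon$, in which names may repeat. The expected sum of a function $F$ of the marks over the copies of $\upsilon$ is $(1+\eta)^{|\upsilon|}\mathbb E[P^\upsilon F]$, where on the right the marks are independent.

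A copy of $\tau_1$ and a copy of $\tau_2$ intersect in a copy of some $\tau\subseteq\tau_1\cap\tau_2$. The pairs with intersection $\tau$ are exactly the copies of the tree obtained by gluing $\tau_1$ and $\tau_2$ along $\tau$. In the glued tree the two extensions are independent given the marks on $\tau$. Hence, with $\phi_\tau=\sum_{\tau'\supseteq\tau}\mathbb E_\tau[P^{\tau'\setminus\tau}c_{\tau'}]$,
$$\mathbb E[g\mid\text{root mark}]=\phi_\emptyset,\qquad \mathbb Eg^2=\sum_\tau(1+\eta)^{-|\tau|}\,\mathbb E[P^\tau\phi_\tau^2]. \tag{11}$$

### A.3 Computation of $\phi_\tau$

Averaging $B_v$ for $v\notin V(\tau)$ replaces $\zeta_v$ by $\mathbf e_{z_v}$. So $\phi_\tau=\sum_{y\in[K]^{V(\tau)}}\zeta(y)\phi_\tau(y)$, where
$$\phi_\tau(y)=\sum_{\tau'\supseteq\tau}\ \sum_{S\text{ fringe of }\tau'}(-1)^{|S|}\,\mathbb E_\tau\Big[P^{\tau'\setminus\tau}P(z^y)^S\,\partial_{\tau'\cup S}f\big(P(z^y),X\big)\Big].$$
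Let $\delta=P-P(z^y)$. It vanishes on edges that do not touch $V(\tau)$.

Fix $\tau''=\tau'\cup S$. Then $S$ is an arbitrary subset of the edges of $\tau''\setminus\tau$ that lead to a childless vertex. Summing over $S$ gives each such edge $e$ the factor $\delta_e$. The result is zero unless all these edges touch $V(\tau)$, that is, unless $\tau''\setminus\tau$ is a fringe of $\tau$. Therefore
$$\phi_\tau(y)=\sum_{S\text{ fringe of }\tau}\mathbb E_\tau\big[\delta^S\,\partial_{\tau\cup S}f(P-\delta,X)\big].$$

Now expand around $P$. A fringe contained in an edge set $M$ selects at most one edge at each outside node, so
$$\phi_\tau(y)=\sum_Mw_M\,\mathbb E_\tau\big[\delta^M\partial_{\tau\cup M}f(P,X)\big],\qquad w_M=(-1)^{|M|}\prod_{j\notin V(\tau)}(1-\deg_Mj). \tag{12}$$
Here $M$ ranges over the sets of edges that touch $V(\tau)$ and are not in $\tau$.

For $\tau=\emptyset$, only $M=\emptyset$ has $w_M\ne0$. Thus $\phi_\emptyset=\mathbb E[f\mid z_1,X_1]$, which gives the first half of (9).

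### A.4 Bounding the second moment

Expanding $\zeta_v=\mathbf e_{z_v}+\xi_v$ gives $\phi_\tau=\sum_{U\subseteq V(\tau)}\phi_{\tau,U}$, where $U$ is the set of vertices at which $\xi_v$ is chosen. These terms are orthogonal given $(z,X)$. A set $M$ in (12) contributes to $\phi_{\tau,U}$ only if:

1. every edge of $M$ touches $U$, since otherwise $\delta^M=0$;
2. every vertex of $U$ is touched by $M$, since the coordinates of $\xi_v$ sum to zero;
3. no outside node has degree one in $M$, since otherwise $w_M=0$.

Sums over $M$ are now restricted to such sets. In particular, $|U|\le2|M|$.

Since $\lambda\le1$, we have $p\lesssim K^2/n$ and $\delta_e^2/\sigma_e^2\le\beta:=2\rho^2q$. Also $|w_M|\le2^{|M|}$. Hence
$$\sigma^\tau|\phi_{\tau,U}|\le\prod_{v\in U}\|\xi_v\|_1\sum_M(4\beta)^{|M|/2}\,\mathbb E_\tau|b_{\tau\cup M}|.$$
With $t=\eta/12$, the Cauchy–Schwarz inequality gives
$$\mathbb E(\sigma^\tau\phi_{\tau,U})^2\le\Big[(4/\eta)^{|U|}\sum_M(4\beta/t)^{|M|}\Big]\sum_Mt^{|M|}\,\mathbb Eb_{\tau\cup M}^2. \tag{13}$$

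We claim that the bracket is at most $1$. As $|U|\le2|M|$, it is at most $3^{-|U|}\sum_M\alpha^{|M|}$, where $\alpha=6912\beta/\eta^3\lesssim K^8/n$. At most $|U|D$ edges inside $V(\tau)$ touch $U$. Each outside node sends either no edge or at least two edges to $U$. Since $|U|\le D+1$ and $(D+1)(\alpha+n\alpha^2)\lesssim1/K$,
$$\sum_M\alpha^{|M|}\le(1+\alpha)^{|U|D}\big((1+\alpha)^{|U|}-\alpha|U|\big)^n\le\exp\big(\alpha|U|D+n\alpha^2|U|^2\big)\le3^{|U|}.$$
This proves the claim.

Finally, $P^\tau\le(1-p)^{-|\tau|}(\sigma^\tau)^2$. Since $n\ge K^{17}$, we have $p\le\eta/4$, so $((1+\eta)(1-p))^{-1}\le1-\eta/3$. Given $M$, there are at most $4^{|M|}$ choices of $U$. Combining (10), (11) and (13),
$$\mathbb Eg^2\le\sum_H\mathbb Eb_H^2\sum_{M\subseteq H}(1-\eta/3)^{|H\setminus M|}(\eta/3)^{|M|}=\mathbb Ef^2. \qquad∎$$

## B Proof of Lemma 2

Condition 1 gives $1+c\le\kappa\le2$. Thus $\psi(u)\asymp u^2$ on $[-\frac12,\rho]$, and
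$$\Phi(w)\asymp w^2/(1+w). \tag{14}$$
This implies $R(g)\lesssim g+g^2$.

For the other claims we may pass to a subsequence along which $s/\log K\to\gamma\in[0,2-\varepsilon]$. Since $R$ is increasing, it suffices to prove its convergence for each fixed $g$.

**Case $\gamma>2/3$.** Here $\kappa s=\log K+s/2$, and $\kappa$ converges to a point of $(1,2)$. The density of $\log(L/K)$ is $a\,e^{-\kappa y-y^2/(2s)}$, with $a\asymp s^{-1/2}e^{-\kappa^2s/2}$. By (14) and dominated convergence,
$$\mathbb E\Phi(gL/K)=(1+o(1))\,a\int\Phi(ge^y)e^{-\kappa y}dy=(1+o(1))\,a\,g^\kappa\int\Phi(e^y)e^{-\kappa y}dy .$$
This gives the claims about $R$ and $\Gamma$.

**Case $\gamma\le2/3$.** Here $\kappa\to2$, so $\Phi(w)=(1+o(1))\rho^2w^2/(1+w)$ uniformly in $w$. Tilting by $L^2$, whose mean is $e^s$, gives
$$\mathbb E\Phi(gL/K)=(1+o(1))\frac{\rho^2g^2e^s}{K^2}\chi(g),\qquad \chi(g)=\mathbb E\frac1{1+ge^Y},$$
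where $Y\sim N(\bar y,s)$ and $\bar y=3s/2-\log K$. If $\gamma<2/3$, then $Y\to-\infty$ in probability and $\chi(g)\to1$.

If $\gamma=2/3$, then $s\to\infty$ and $\bar y=o(s)$. Let $\mathsf N$ be the standard normal distribution function and $\ell$ a standard logistic variable. Then
$$\chi(g)=\mathbb E\,\mathsf N\big((\ell-\log g-\bar y)/\sqrt s\big).$$
The logarithmic derivative of $\mathsf N$ at $u$ is positive, decreasing, and at most $1+|u|$. So the ratio $\mathsf N((u-\bar y)/\sqrt s)/\mathsf N(-\bar y/\sqrt s)$ tends to $1$ for each $u$, and is eventually at most $e^{|u|/2}$ for all $u$. Dominated convergence gives
$$\chi(g)=(1+o(1))\,\mathsf N(-\bar y/\sqrt s)=e^{-o(s)}.$$
In both subcases $R(g)\to g^2$, and $\Gamma$ is as stated.

Finally, $\log\Gamma/\log K$ tends to $\gamma$ if $\gamma\le2/3$, and to $1-(2-\gamma)^2/(8\gamma)$ otherwise. Also $\liminf\Gamma\ge e^\varepsilon$. This proves $1+c\le\Gamma\le K^{1-c}$. ∎

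## C Proof of Lemma 3

The law of $(z_o,\pi_o^X)$ depends only on the distances between the centers. We may therefore take $\mu_k=\sqrt s\,\mathbf e_k$. Extend $\mathbb P_0$ by making $X_o$ standard Gaussian, independent of the children. The ratios $L_k=\exp(\sqrt sX_o(k)-s/2)$ are then independent copies of $L$.

Put $Z=K^{-1}\sum_{l\ge2}L_lG_l$. The true law of the observation has density $Z+L_1G_1/K$ with respect to $\mathbb P_0$. Since $L_1$ is independent of $(G_1,Z)$,
$$\mathbb E_{\mathcal BQ}\psi(\rho\pi(1))=\mathbb E_0\Big[Z\,\Phi\Big(\frac{L_1G_1}{KZ}\Big)\Big]=\frac{\rho^2\Gamma}{K^2}\,\mathbb E_0\big[Z\,R(G_1/Z)\big]. \tag{15}$$

**Moments of $G_k$.** We have $\nu\mathbb E_Qh_1^2\asymp x(Q)\le B$. By (3), for every fixed real $m$,
$$\mathbb E_0G_k^m=\exp\big(\nu\,\mathbb E_Q[(1+h_k)^m-1-mh_k]\big)=O(1).$$
Exchangeability and $\sum_kh_k=0$ give $\mathbb E_Qh_kh_l\le0$ for $k\ne l$. Hence $\mathbb E_0G_kG_l\le1$.

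**Convergence of $Z$.** Let $\tilde L_l=L_l\mathbf 1\{L_l\le K^{1-\varepsilon/4}\}$. Then $\mathbb E_0\tilde L_l^2\le K^{1-\varepsilon/4}$, and by Condition 1,
$$\mathbb E_0\tilde L_l=\mathbb P\big(N(s/2,s)\le(1-\varepsilon/4)\log K\big)\to1 .$$
The corresponding truncated sum $\tilde Z\le Z$ has mean $1-o(1)$ and second moment at most $1+O(K^{-\varepsilon/4})$. Since $\mathbb E_0Z\le1$, it follows that $Z\to1$ in probability.

**Negative moments of $Z$.** Let $\bar L=K^{-1}\sum_{l\ge2}L_l$. Jensen's inequality with weights proportional to $L_l$ gives
$$\mathbb E_0Z^{-4}\le\mathbb E_0\bar L^{-4}\;\mathbb E_0G_2^{-4}.$$
A sum of independent nonnegative variables $W_l$ falls $u$ below its mean with probability at most $\exp(-u^2/(2\sum_l\mathbb EW_l^2))$. Applied to the $\tilde L_l$, this gives $\mathbb P_0(\bar L<1/2)\le\exp(-K^{\varepsilon/4}/32)$. Also $\mathbb E_0\bar L^{-8}\le K^8\,\mathbb EL^{-8}\le K^{80}$. By Cauchy–Schwarz, $\mathbb E_0\bar L^{-4}=O(1)$, and so $\mathbb E_0Z^{-4}=O(1)$.

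**Conclusion.** The moment bounds make $\log G_1$ tight. By Lemma 2, $Z\,R(G_1/Z)-G_1^\kappa\to0$ in probability. This difference is bounded in $L^2$, because $Z\,R(G_1/Z)\lesssim G_1+G_1^2/Z$. Its mean therefore tends to zero, and (15) gives (6).

If $\kappa=2$, then $x(\mathcal BQ)=\lambda K^2\mathbb E_{\mathcal BQ}\pi(1)^2-\lambda$, and (7) follows.

If $\kappa<2$, then $s>\frac23\log K$, so $\Gamma\to\infty$ and $\lambda\to0$. Moreover,
$$|\psi(h_1(\pi))-\psi(\rho\pi(1))|\lesssim(\pi(1)+1/K)/K .$$
Thus $x(\mathcal BQ)=\nu\mathbb E_{\mathcal BQ}\psi(\rho\pi(1))+O(\lambda)$, and (7) follows again. ∎

## D Proof of Theorem 1

By (5), $1/e\le\lambda_*\Gamma\le1$. Lemma 2 then gives $I\asymp\lambda K\gtrsim K^c$. In particular, $\Delta^2+\log K=o(I)$ and $K\lesssim np=n^{o(1)}$.

In D.1 and D.2 we work on the tree and assume $\lambda=(1+\varepsilon)\lambda_*$. This is no loss, because deleting subtrees at random lowers $\nu$ and leaves $\theta$ unchanged.

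### D.1 Crossing the bottleneck

By (8), for $x\ge0$,
$$\lambda(\Gamma e^x-1)\ge x+\varepsilon\lambda_*(\Gamma-1)\ge x+c .$$
By Lemma 3, $x(\mathcal B^tQ_0)$ exceeds any fixed constant within a bounded number of rounds. The same holds for $v(\mathcal B^tQ_0)$, where $v(Q)=\nu\mathbb E_Qh_1^2\asymp x(Q)$.

### D.2 Fast growth

Let $Q$ be exchangeable, with $v=v(Q)$ at least a large constant. Put $Y_k=\sum_ch_k(\pi_c)$. Its mean is $v$ given $z_o=k$, and at most $0$ given any other label. In all cases its variance is at most $(1+\rho)v$, and its summands are bounded by $\rho$.

Let $\Omega_k=\{Y_k>v/2\}$. Bernstein's inequality gives
$$\mathbb P(\Omega_k^c\mid z_o=k)\le e^{-c_1v},\qquad \mathbb P(\Omega_k\mid z_o=l)\le e^{-c_1v}\quad(l\ne k). \tag{16}$$

We combine this test with the covariate of the root, in the coordinates of Section C. Set
$$\delta=\max\{e^{-c_1v},1/K\}\le\tfrac12,\qquad m(y)=\mathbb E\frac{L^2}{L+y},\qquad W=\mathbf 1_{\Omega_1}\frac{L_1}{L_1+K\delta}.$$
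Given $z_o$, the two factors of $W$ are independent. So (16) gives
$$\mathbb E[W\pi'(1)]=\mathbb E[W\mathbf 1_{\{z_o=1\}}]\ge\frac{m(K\delta)}{2K},\qquad \mathbb EW^2\le\mathbb E\frac{(L/K+\delta)L^2}{(L+K\delta)^2}=\frac{m(K\delta)}K .$$
By Cauchy–Schwarz, $\mathbb E\pi'(1)^2\ge m(K\delta)/(4K)$.

The map $u\mapsto m(e^u)$ is the convolution of the $N(s/2,s)$ density with $u\mapsto(1+e^u)^{-1}$. It is therefore log-concave, and $m(1)\ge1/2$. By (14) and Lemma 2, $m(K)\asymp\Gamma/K$ and $m(K)\le K^{-c_2}$. Writing $\delta=K^{-a}$ with $a\in[0,1]$, we obtain
$$m(K\delta)\ge m(K)^{1-a}m(1)^a\ge\tfrac12m(K)\,\delta^{-c_2}.$$
Since $\lambda\Gamma\ge1/e$ and $\lambda\le2$,
$$v(\mathcal BQ)=\lambda K^2\,\mathbb E\pi'(1)^2-\lambda\ge c_3\min\{e^{c_1c_2v},K^{c_2}\}-2 .$$

Together with D.1, this gives $v\ge K^{c_2/2}$ within $O(\log^*K)=o(T)$ rounds. One round later, choosing a $k$ for which $\Omega_k$ holds is wrong with probability at most $K\exp(-c_1K^{c_2/2})$, by (16). The posterior $\pi$ given $T$ generations minimizes the squared error, so
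$$\mathbb E[1-\pi(z_o)]=\mathbb E\|\pi-\mathbf e_{z_o}\|^2\le2K\exp(-c_1K^{c_2/2}). \tag{17}$$

### D.3 The final vote

Let $J=\lceil48np+6\log n\rceil$, so that $J^{T+1}=n^{o(1)}$. By (17) and Lemma 5, the beliefs on the graph satisfy
$$\mathbb E[1-\pi_i(z_i)]\le K^{-3}. \tag{18}$$
By Markov's inequality, Lemma 4 and Hoeffding's inequality, the following hold with probability $1-o(1)$:

- $\pi_j(z_j)>2/3$ for all but $n/K^2$ nodes;
- all degrees are at most $J$;
- $\big||\mathcal C_k|-n/K\big|\le n/K^2$ for all $k$.

Let $\mathcal E_i$ be the event that the last property holds and $\tilde z^{(i)}$ has at most $2n/K^2$ errors. When degrees are at most $J$, deleting the edges of $i$ changes at most $J^{T+1}$ beliefs. So all the $\mathcal E_i$ hold simultaneously with probability $1-o(1)$.

Condition on $z$, $X$ and the edges not incident to $i$. These determine $\tilde z^{(i)}$ and $\mathcal E_i$. Let $N_k$ be the number of votes for $k$ at node $i$, and let $e^u=\sqrt{p/q}$. On $\mathcal E_i$, for $b\ne z_i$,
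$$\mathbb P(N_b\ge N_{z_i})\le\mathbb Ee^{u(N_b-N_{z_i})}\le\exp\Big(\frac nK\big[q(e^u-1)+p(e^{-u}-1)\big]+O\Big(\frac{np}{K^2}\Big)\Big)=e^{-I+O(I/K)}.$$
Sum over $b$ and $i$ and apply Markov's inequality. With probability $1-o(1)$,
$$r(\hat z,z)\le K^2e^{-I+O(I/K)}.$$
This is the stated rate, since $\Delta^2+\log K=o(I)$. If $I\ge(1+\varepsilon)\log n$, the bound is below $1/n$.

Finally, (18) gives $\mathbb E(\pi_1(k)-\mathbf 1_{\{z_1=k\}})^2\le K^{-3}$. Lemma 6 then shows that $\mathrm{Ov}_D(k)\to1$ for $D=J^{T+1}$. ∎

**Remark 3.** The guarantee for $\hat z$ persists if every $\log\pi_j^X(k)$ is replaced by an estimate computed from $X$ with error $n^{-\Omega(1)}$. Indeed, errors in log-ratios do not grow along an edge, and they add at a node. The log-beliefs therefore move by $J^{T+1}n^{-\Omega(1)}=o(1)$, which the margin $2/3$ absorbs. Moment estimators such as that of Hsu & Kakade (2013) are the natural choice when $d=n^{o(1)}$.

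## E Proof of Theorem 2

Work on the enriched tree, whose KS ratio is at most $(1-\varepsilon/2)\lambda_*$. Since $\Gamma\ge1+c$, the point $\bar x=1-\lambda_*$ is bounded away from zero. In (4), the revealed labels add $O(\eta\nu/K)=O(1/K)$ to $x$.

If $x(Q_t)\le\bar x$, then (7) and (8) give
$$x(Q_{t+1})\le(1-\varepsilon/2)\bar x+o(1)\le\bar x,$$
with an error that is uniform in $t$. As $x(Q_0)=0$, the bound holds for all $t$. By (6) and Lemma 1,
$$\mathrm{Ov}_D(k)\le K\,\mathbb E_{\mathcal BQ_D}\pi(k)^2+\eta\lesssim\Gamma/K .$$
Applying (6) to $Q_0$ shows that $\mathrm{Ov}_0(k)\asymp\Gamma/K$. Lemma 2 gives $\Gamma/K\le K^{-c}$. ∎

## F Proof of Theorem 3

### F.1 Part (a)

Work on the enriched tree, and set $y(Q)=\lambda K^2\max_k\mathbb E_Q\pi(k)^2$. This time, extend $\mathbb P_0$ by giving $X_o$ its marginal law, independently of the children. The true law then has density $Z=\sum_l\pi_o^X(l)G_l$.

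By Jensen's inequality, $1/Z\le\sum_l\pi_o^X(l)/G_l$. Therefore
$$\mathbb E_{\mathcal BQ}\pi(k)^2=\mathbb E_0\frac{\pi_o^X(k)^2G_k^2}{Z}\le\frac{\Gamma_k}{K^2}\max_l\mathbb E_0\frac{G_k^2}{G_l}.$$
We have $h_l\ge-\rho/K$ and $(\pi(k)-\pi(l))^2\le\pi(k)^2+\pi(l)^2$. So (3) gives
$$\mathbb E_0\frac{G_k^2}{G_l}=\exp\Big((1+\eta)\nu\,\mathbb E_Q\frac{(h_k-h_l)^2}{1+h_l}\Big)\le e^{(2+o(1))y(Q)}.$$
If $y(Q_t)\le1/2$, then by (4), uniformly in $t$ and $k$,
$$K^2\,\mathbb E_{Q_{t+1}}\pi(k)^2\le(e+o(1))\Gamma_k+\eta K=(e+o(1))\Gamma_k .$$
The assumption then gives $y(Q_{t+1})\le1/2$. Since $y(Q_0)=\lambda\le1/2$, the last display holds for all $t$. Lemma 1 concludes. ∎

### F.2 Part (b)

Write $\pi=\pi_1^X$. We first show that for $l\ne k$,
$$\mathbb E(\pi(k)-\pi(l))^2\gtrsim\frac{\Gamma_k}{K^2}\min\Big\{1,\frac{\Delta^2}{\log K}\Big\}. \tag{19}$$

Translate so that $\mu_k=0$. Let $\tilde{\mathbb P}$ be the law of $X_1$ tilted by $\pi(k)^2$. Its density with respect to the standard Gaussian law is $K\pi(k)/\Gamma_k\le K$. With $\omega=\langle X_1,\mu_l\rangle/\|\mu_l\|$,
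$$\mathbb E(\pi(k)-\pi(l))^2=\frac{\Gamma_k}{K^2}\,\tilde{\mathbb E}\big(1-e^{\|\mu_l\|(\omega-\|\mu_l\|/2)}\big)^2 .$$

The logarithm of the Lebesgue density of $\tilde{\mathbb P}$ has gradient $-X_1-\sum_j\pi(j)\mu_j$. A density on the line is bounded by its total variation. So the density of $\omega$ under $\tilde{\mathbb P}$ is at most
$$\tilde{\mathbb E}|\omega|+\sum_j\|\mu_j\|\,\tilde{\mathbb E}\pi(j).$$

The first term is $O(\sqrt{\log K})$, since $\tilde{\mathbb P}(|\omega|>u)\le2Ke^{-u^2/2}$. In the second, the centers with $\|\mu_j\|\le4\sqrt{\log K}$ contribute at most $4\sqrt{\log K}$. So do the others, because $\pi(j)\le\sqrt{\pi(j)/\pi(k)}$ gives $\tilde{\mathbb E}\pi(j)\le Ke^{-\|\mu_j\|^2/8}$.

Hence $|\omega-\|\mu_l\|/2|\ge c/\sqrt{\log K}$ with $\tilde{\mathbb P}$-probability at least $1/2$. Since $|1-e^u|\ge\min\{1,|u|\}/2$, this proves (19).

Given $z_i$, the pairs $(X_j,A_{ij})_{j\ne i}$ are independent and identically distributed, and (2) maximizes their likelihood. For one pair, the Hellinger affinity between labels $k$ and $l$ is at most
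$$1-\tfrac12\,\mathbb E\big(\sqrt{p_j(k)}-\sqrt{p_j(l)}\big)^2\le1-\frac{(p-q)^2}{8p}\,\mathbb E(\pi(k)-\pi(l))^2 .$$
Since $n(p-q)^2/p\asymp\lambda K^2$, (19) shows that its $(n-1)$th power is at most $K^{-3}$ when $C$ is large. This power bounds both $\mathbb P(\check z_i=l\mid z_i=k)$ and $\mathbb P(\check z_i=k\mid z_i=l)$. Summing over $l$ and $i$, with each true label having probability $1/K$, proves (b). ∎

## G Technical Lemmas

Here $J=\lceil48np+6\log n\rceil$, and $\mathcal H$ is the set of edges of $A$ that touch a node of degree larger than $J$.

**Lemma 4.** *$\mathbb E[9^{|\mathcal H|}\mathbf 1_{\{\mathcal H\ne\emptyset\}}]\le2n^{-2}$.*

*Proof.* For $U\subseteq[n]$, let $N_U$ count the edges touching $U$. If $U$ is the set of nodes of degree larger than $J$, then $|\mathcal H|=N_U\ge J|U|/2$. For fixed $U$,
$$\mathbb E\big[9^{N_U}\mathbf 1\{N_U\ge J|U|/2\}\big]\le e^{-J|U|/2}\,\mathbb E(9e)^{N_U}\le e^{|U|(24np-J/2)}\le n^{-3|U|}.$$
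Sum over $U\ne\emptyset$. ∎

**Lemma 5.** *Suppose that $K$ and $J^{T+1}$ are $n^{o(1)}$. The depth-$T$ neighborhood of node $1$, with its labels and covariates, can be coupled with the first $T$ generations of the tree so that they agree with probability at least $1-n^{-1/2+o(1)}$.*

*Proof.* This is the usual exploration argument. Outside an event of probability $O(n^{-2})$, all community sizes are within $\sqrt n\log n$ of $n/K$, and the neighborhood has at most $J^{T+1}$ nodes.

Condition on $z$ and explore breadth first. The number of new neighbors with label $b$ of a node with label $a$ is $\mathrm{Bin}(n/K+O(\sqrt n\log n),\Pi_{ab})$. Its total variation distance from Poisson$(n\Pi_{ab}/K)$ is $O(np^2+p\sqrt n\log n)$. There are at most $KJ^{T+1}$ such draws. An extra edge among the explored nodes has probability at most $J^{2T+2}p$. ∎

The last lemma uses inclusion–exclusion, as Wein (2022) does for local algorithms at bounded degree.

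**Lemma 6.** *Let $F(A,X)=\pi_1(k)$ be the belief computed by Algorithm 1. There is $f$ of degree at most $J^{T+1}$ with $\mathbb E(F-f)^2\le2n^{-2}$.*

*Proof.* Fix $X$ and identify graphs with their edge sets. Write
$$F=\sum_H\hat F_HA^H,\qquad \hat F_H=\sum_{S\subseteq H}(-1)^{|H\setminus S|}F(S).$$
The belief uses only edges with an endpoint within distance $T-1$ of node $1$. So $\hat F_H=0$ unless every edge of $H$ has this property in $H$. Let $f$ keep the terms for which $H$ has maximum degree at most $J$. Then $\deg f\le J^{T+1}$.

For $H\subseteq A$, whether $H$ is discarded depends only on $H\cap\mathcal H$. For each $S\subseteq\mathcal H$,
$$\Big|\sum_{H\subseteq A:\ H\cap\mathcal H=S}\hat F_H\Big|=\Big|\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F\big((A\setminus\mathcal H)\cup S'\big)\Big|\le2^{|S|}.$$
Thus $|F-f|\le3^{|\mathcal H|}\mathbf 1_{\{\mathcal H\ne\emptyset\}}$, and Lemma 4 applies. ∎
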